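# The time horizon of the mean-field approximation for asynchronous semi-anonymous dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravazzi, Como, Garetto, Leonardi and Tarable showed that asynchronous semi-anonymous dynamics (ASD) on a directed configuration model with $n$ nodes follow a mean-field ODE for times $o(\log n)$. We study how far this horizon can be extended. We consider sparse single-class models with positive out-degrees, converging out-degree statistics and i.i.d. initial states. Let $\mu>1$ be the mean out-degree of the head of a random edge, let $d_v$ be the in-degrees, and set

$$N=\frac{(\sum_v d_v)^2}{\sum_v d_v^2},\qquad t^\star=\frac{\log N}{\mu-1}.$$

Suppose that $\max_v d_v^2=o(\sum_v d_v^2)$. For every $\epsilon>0$ we construct a finite-state rule and an initial law, both independent of $n$, whose state fractions cannot be predicted at some time below $(1+\epsilon)t^\star$. This remains true if the graph, the initial configuration and all activation times are known. Conversely, under a further degree condition, which holds for instance when all degrees are $n^{o(1)}$, every rule follows its ODE up to $(1-\epsilon)t^\star$. The horizon is then exactly $t^\star$, twice the birthday time that limits the local tree approximation.

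## 1 Introduction

Mean-field equations are used to forecast the spread of opinions and behaviors over networks. When there are several equilibria, or oscillations, one needs a forecast of the whole trajectory, and it matters how long that forecast can be trusted.

In the ASD model of [1], each agent is activated by a Poisson clock and draws a new state from a law that depends on how many of its out-neighbors are in each state. Corollary 1 of [1] proves that, on the directed configuration model, the state fractions follow an ODE for times $o(\log n)$. It builds on the analysis of synchronous threshold dynamics in [2]. The same time restriction appears in the recent analysis of a particular nonlinear rule in [3, Theorem 3].

Two obstacles stand in the way of an extension. First, these proofs couple the relevant neighborhood of a node with a tree. The tree has mean size of order $\mathrm e^{(\mu-1)t}$, and the coupling bound in [1, Example 1] needs $o(\sqrt N)$ nodes. Second, the general stability estimate for the ODE allows errors to grow like $\mathrm e^{(\mu-1)t}$ [4, Proposition 2], while sampling errors have order $N^{-1/2}$. Both estimates run out at $t^\star/2$.

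On the negative side, an epidemic started from a bounded number of seeds is known to keep a random delay after logarithmic time [5]. There the initial law depends on $n$. We ask instead what a fixed rule can do from a fixed initial law, which is the setting of a limit theorem.

A related line of work concerns reconstruction on trees. Jain, Koehler, Liu and Mossel [6] show that finite-memory recursions can approach, but not attain, the Kesten–Stigum threshold. Their quantized recursion is the closest precedent for our example, and our use of a tensorizing divergence parallels their Section 2.1. Their recursion proceeds level by level on a tree. Ours has to synchronize itself, and it has to work on a finite graph long after neighborhoods overlap.

### 1.1 Overview of main results

Section 2 describes the model, and Section 3 states our two theorems.

Theorem 1 bounds the error of the ODE for every rule, without a tree coupling. Its proof resamples one node at a time, in the spirit of algorithmic stability [7], and measures errors in Hellinger distance. The gain from $\sqrt N$ to $N$ is analogous to the finite-alphabet gain in the finite de Finetti theorem [8].

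Theorem 2 gives the matching example, which is defined in Section 4 and whose ODE is analyzed in Section 5. It is synchronized by rock–paper–scissors oscillations, a device known in population protocols [9]. The passage from linear to nonlinear instability uses a standard bootstrap [10].

The probabilistic proofs are postponed to the appendices.

### 1.2 General notation

We write $\|\cdot\|$ for the $\ell^1$ norm and its operator norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_x$ for the point mass at $x$. For probability vectors let $H^2(a,b)=\sum_x(\sqrt{a_x}-\sqrt{b_x})^2$. We use the following standard facts: $H$ is a metric, $\|a-b\|\le 2H(a,b)$, and $H^2$ is jointly convex, subadditive over products and non-increasing under stochastic kernels.

The letter $C$ denotes positive constants independent of $n$ and $t$. All estimates are meant for large $n$.

## 2 ASD over the configuration model

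### 2.1 Mathematical model

Node $v\in[n]$ has $d_v$ in-stubs and $k_v$ out-stubs, with $\sum_v d_v=\sum_v k_v=l$. A uniform bijection $M$ from out-stubs to in-stubs defines the multigraph. The *head* of an out-stub $s$ is the owner of $M(s)$. Let $\mathcal V_k=\{v:k_v=k\}$ and

$$\pi_v=\frac{d_v}{l},\quad p_k=\frac{|\mathcal V_k|}{n},\quad q_k=\sum_{v\in\mathcal V_k}\pi_v,\quad \mu=\sum_k kq_k,\quad \frac1N=\sum_v\pi_v^2 .$$

These quantities depend on $n$.

**Assumption 1.** All $k_v\ge1$, $l=O(n)$ and $N\to\infty$. The law $q$ converges to a probability law whose mean lies in $(1,\infty)$ and equals $\lim\mu$.

In particular $N\le n\le l$.

A *rule* $\Theta$ on a finite set $\mathcal X$ assigns to each tuple $(x_1,\dots,x_k)$ a law on $\mathcal X$, invariant under permutations of the tuple. The initial states $Z_v(0)$ are i.i.d. with law $\zeta_0$, independently of $M$. Nodes are activated by independent rate-one Poisson processes. An activated node redraws its state by applying $\Theta$ to the states at the heads of its out-stubs. We track

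$$z(t)=\frac1n\sum_v\mathbf 1_{Z_v(t)},\qquad \hat\zeta(t)=\sum_v\pi_v\mathbf 1_{Z_v(t)} .$$

### 2.2 Ordinary differential equations

Let $\varphi_k(\zeta)$ be the law of the new state when the $k$ inputs are i.i.d. with law $\zeta$. The equations of [1, Proposition 1], written with the degree statistics of the $n$-node network, are

$$\dot\zeta=\sum_kq_k\varphi_k(\zeta)-\zeta,\qquad \dot y=\sum_kp_k\varphi_k(\zeta)-y,\qquad \zeta(0)=y(0)=\zeta_0. \tag{1}$$

The properties of $H$ give

$$H^2(\varphi_k(a),\varphi_k(b))\le kH^2(a,b). \tag{2}$$

## 3 Bounds on the time horizon

Define $N_*\le N$ by

$$\frac1{N_*}=\frac{k_{\max}}{N}+\sum_{v:\,d_v>0}\frac{\pi_v^2}{q_{k_v}} .$$

**Theorem 1 (Approximation).** Under Assumption 1 there is $C$ such that, for every rule, every initial law and every $t\ge0$,

$$\mathbb E\|z(t)-y(t)\|^2\le C|\mathcal X|(1+t)^2\,\frac{\mathrm e^{(\mu-1)t}}{N_*}.$$

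If $N_*\to\infty$ and $\mathcal X$ and $\epsilon>0$ are fixed, then the supremum of $\|z(t)-y(t)\|$ over $t\le(1-\epsilon)\log N_*/(\mu-1)$ tends to zero in probability.

**Theorem 2 (Breakdown).** Let Assumption 1 hold, and suppose that

$$\max_v d_v^2=o\Big(\sum_vd_v^2\Big). \tag{3}$$

For every $\epsilon>0$ there are a finite set $\mathcal X$, a rule, an initial law and a constant $c_0>0$, all independent of $n$, and deterministic times $t_n\le(1+\epsilon)t^\star$, with the following property. For all large $n$,

$$\mathbb P\big(\|z(t_n)-\hat z\|\ge c_0\big)\ge c_0$$

for every predictor $\hat z$ that is a function of the graph, the initial configuration and all activation times.

Theorem 2 applies in particular to $\hat z=y(t_n)$. It also rules out any corrected deterministic equation. The two theorems together give the following.

**Corollary 1 (Exact horizon).** Suppose that Assumption 1 and (3) hold, and that $\log N_*/\log N\to1$. For every $\epsilon>0$, every fixed rule and initial law follow (1) uniformly on $[0,(1-\epsilon)t^\star]$, in probability. Some fixed rule and initial law fail to do so on $[0,(1+\epsilon)t^\star]$.

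**Example 1.** Under Assumption 1, the corollary covers two main cases.

1. *All degrees are $n^{o(1)}$.* Then $\sum_v\pi_v^2/q_{k_v}\le k_{\max}d_{\max}/l$, so both $N$ and $N_*$ are $n^{1-o(1)}$, and (3) holds. For random $k$-regular digraphs the horizon is $\log n/(k-1)$.
2. *The out-degrees are bounded, every nonzero $q_k$ is bounded away from zero, and (3) holds.* Then $N_*\ge N/C$, and heavy-tailed in-degrees are allowed. If $\sum_vd_v^2/l$ has order $n^\delta$, as in [1], the horizon is $(1-\delta)\log n/(\mu-1)$.

**Remark 1 (Power-law out-degrees).** We have $\sum_{v\in\mathcal V_k}\pi_v^2/q_k\le(\sum_{v\in\mathcal V_k}\pi_v^2)^{1/2}$. By Cauchy–Schwarz, $1/N_*\le k_{\max}/N+\sqrt{k_{\max}/N}$. The power-law assumption of [1] gives $k_{\max}=O(\sqrt N)$. When Assumption 1 and (3) also hold, the horizon therefore lies between $t^\star/4$ and $t^\star$. We do not determine the constant for polynomially large out-degrees.

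**Remark 2 (Why the example oscillates).** To turn a fluctuation of size $N^{-1/2}$ into one of order one by time $t^\star$ takes growth rate $(\mu-1)/2$. Expanding (2) at an equilibrium $\zeta$ of full support shows that the Jacobian of $\sum_kq_k\varphi_k$ has norm at most $\sqrt\mu$, for the norm $(\sum_xu_x^2/\zeta_x)^{1/2}$ on zero-sum vectors. Perturbations of such an equilibrium thus grow at rate at most $\sqrt\mu-1$, which is strictly less than $(\mu-1)/2$.

## 4 An example of ASD: the amplifier

### 4.1 Update rule

The parameters are integers $J,m\ge2$ and reals $\kappa\in[3/4,1)$, $\gamma\in(0,1/4]$, $\rho\in(0,1/2)$. Put $\eta=\rho^2$ and $\sigma=1-4\eta$, and fix a mesh $h\le2\eta^2$ with $1/h\in\mathbb N$.

A state is a pair $(c,w)$. The *phase* $c$ belongs to $\mathbb Z_3^m$. The *amplitude* $w$ is a point of the grid $h\mathbb Z+\mathrm ih\mathbb Z$ with $|w|\le1$. For $0<r<1$ let

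$$A_r(a+\mathrm ib)=1-r^2(1-a)+\mathrm irb .$$

This is the amplitude-damping map of quantum information, restricted to a disc. It is affine and $r$-Lipschitz. It preserves the unit disc, because there $|A_r(a+\mathrm ib)|^2\le1-r^2(1-r^2)(1-a)^2$.

**Definition 1 (Amplifier).** An activated node of out-degree $k$ samples $j=\min(k,J)$ of its out-stubs without replacement, in random order, and reads $(c_1,w_1),\dots,(c_j,w_j)$.

1. It takes $c_1$ as its new phase. If $j\ge2$, then with probability $\gamma$ it picks one of the $m$ digits uniformly, and increments that digit if its value in $c_2$ is one more, modulo 3, than its value in $c_1$.
2. It computes $u=A_\kappa(w_1\cdots w_j)$ if $c_1=\dots=c_j$, and $u=A_\rho(w_1)$ otherwise.
3. It draws a fair coin $B=\pm1$ and a uniform point $V$ of the square $[-\eta,\eta]+\mathrm i[-\eta,\eta]$. Its new amplitude is $\sigma u+\mathrm i\eta B+V$, with each coordinate independently rounded, without bias, to an adjacent grid value.

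The new amplitude has modulus at most $\sigma+\eta+\sqrt2\eta+\sqrt2h\le1$, and its mean is $\sigma u$. The random ordering makes the rule semi-anonymous.

Let $G(x)=\sum_kq_kx^{\min(k,J)}$ and $\nu=G'(1)$. The idea of the rule is as follows. Multiplying amplitudes near $1$ adds their angles. While the phases agree, the mean angle grows at rate $\kappa\nu-1$ and its variance at rate $\kappa^2\nu-1$. At each change of phase, $A_\rho$ scales the angles back before they can wrap around. The net growth rate is close to

$$\kappa\nu-1-\tfrac12(\kappa^2\nu-1)=\tfrac12\big(\nu-1-\nu(1-\kappa)^2\big). \tag{4}$$

Taking $\kappa<1$ thus costs only a second-order term. By the next lemma, it slows the spread of a single node's influence by a first-order term. This margin lets us control the finite network beyond $t^\star$.

### 4.2 Sensitivity to the inputs

Let $W$ be the Wasserstein distance for the metric

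$$\varrho((c,w),(c',w'))=|w-w'|+16\cdot1\{c\ne c'\}.$$

**Lemma 1.** Whatever the bias of the coin $B$, the amplifier satisfies

$$W\big(\Theta(x_1,\dots,x_k),\Theta(x_1',\dots,x_k')\big)\le\ell_k\sum_{i=1}^k\varrho(x_i,x_i'), \tag{5}$$

where $\ell_1=1$ and $\ell_k=\kappa\min(k,J)/k$ for $k\ge2$. In particular, $k\ell_k\le J$ and $\sum_kq_kk\ell_k\le1+\kappa(\nu-1)$.

*Proof.* Let $F$ be 1-Lipschitz on $\mathbb C$, and let $\tilde F(u)$ be the mean of $F$ at the rounding of $u$. Then $|\tilde F-F|\le\sqrt2h$. Averaging $\tilde F-F$ over a square of side $2\eta$ gives a function whose partial derivatives are at most $\sqrt2h/\eta$ in absolute value. Hence $u\mapsto\mathbb E\tilde F(\sigma u+\mathrm i\eta B+V)$ has Lipschitz constant at most $\sigma(1+2h/\eta)\le1$. By Kantorovich duality, step 3 can be coupled so that $\mathbb E|w-w'|\le|u-u'|$.

Use the same random choices in the sampling and in step 1. The case $k=1$ follows at once, so let $k\ge2$. If the two inputs have the same phases at all sampled positions, then $|u-u'|\le\kappa\sum|w_i-w_i'|$, summed over those positions. Otherwise $|u-u'|\le2$. The new phases can differ only if the first sampled phases differ, or if the second ones differ and the event of probability $\gamma$ occurs. Averaging over the sampling, the expected distance is at most

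$$\frac1k\sum_{i=1}^k\Big[\kappa j|w_i-w_i'|+\big(2j+16(1+\gamma)\big)1\{c_i\ne c_i'\}\Big].$$

Finally, $2j+16(1+\gamma)\le12j\le16\kappa j$ for $j\ge2$. ∎

### 4.3 Choice of exponents

Given $\epsilon>0$, take $J$ large and then $\kappa$ close to $1$. We can then choose constants $\beta,\lambda>0$ such that, in the limit $n\to\infty$,

$$\kappa^2\nu>1,\qquad \max\Big\{\kappa(\nu-1),\frac{\mu-1}{1+\epsilon}\Big\}<\beta<2\lambda<\nu-1-\nu(1-\kappa)^2 . \tag{6}$$

Indeed, the last expression exceeds $\kappa(\nu-1)$ by $(1-\kappa)(\kappa\nu-1)>0$, and it approaches $\mu-1$ as $J\to\infty$ and $\kappa\to1$.

## 5 Analysis of the mean-field ODE of the amplifier

For a law $\zeta$ on states put $\Pi\zeta=(x,f)$, where $x_c=\sum_w\zeta(c,w)$ and $f_c=\sum_ww\,\zeta(c,w)$. Number the digits $0,\dots,m-1$. Let $X_i$ be the law of digit $i$ under $x$, let $e_i$ be the corresponding unit vector of $\mathbb Z_3^m$, and set $\gamma'=\gamma(1-q_1)/m$.

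Consider an update with $k\sim q$ and $c_1=c'$, the other sampled phases being i.i.d. with law $x$. Let $P_{c'c}(x)$ be the probability that the sampled phases are not all equal and the new phase is $c$. Then

$$P_{c,c+e_i}(x)\ge\gamma'X_i(c(i)+1), \tag{7}$$

where $c(i)$ is digit $i$ of $c$. Since the $A_r$ are affine, (1) projects to the closed polynomial system

$$\begin{aligned}
\dot x_c&=\gamma'\sum_i\big[x_{c-e_i}X_i(c(i))-x_cX_i(c(i)+1)\big],\\
\dot f_c&=\sigma\big[(1-\kappa^2)G(x_c)+\kappa^2\operatorname{Re}G(f_c)+\mathrm i\kappa\operatorname{Im}G(f_c)\big]\\
&\quad+\sigma\sum_{c'}P_{c'c}(x)\big[(1-\rho^2)x_{c'}+\rho^2\operatorname{Re}f_{c'}+\mathrm i\rho\operatorname{Im}f_{c'}\big]-f_c .
\end{aligned} \tag{8}$$

**Proposition 1.** Given (6), one can choose $m,\gamma,\rho$ and an initial law with all amplitudes equal to $1$, independently of $n$, so that the following holds. The solution $Y^0=(x,f)$ of (8) has $f$ real, $0\le f_c\le x_c$ and $x_c\ge1/C$. Let $U(t,s)$ be the propagator of the linearization of (8) along $Y^0$. There is a positive function $\Lambda$ with $\Lambda(0)=1$ such that, for $0\le s\le t$:

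- (a) $|\dot\Lambda|\le C\Lambda$ and $\Lambda(t)\ge C^{-1}\mathrm e^{\lambda(t-s)}\Lambda(s)$;
- (b) $\|U(t,s)\|\le C\Lambda(t)/\Lambda(s)$;
- (c) $U$ preserves the $\operatorname{Im}f$ subspace and acts there by a nonnegative matrix $U_1$, and every entry of $U_1(t,s)\mathbf 1$ is at least $C^{-1}\Lambda(t)/\Lambda(s)$.

*Proof.* Set $\gamma=\min(1/4,\lambda/8)$, $a=\kappa^2\nu-1>0$ and $b=1-\kappa^2q_1>0$. Fix $m$ and $\varsigma$ such that, in the limit,

$$3mb>a+b+2,\qquad a/2<\varsigma<\kappa\nu-1-\lambda .$$

The second choice is possible by (4) and (6).

*Step 1: the phases.* Consider the rock–paper–scissors equation

$$\dot\xi_j=\gamma'\xi_j(\xi_{j-1}-\xi_{j+1}),\qquad j\in\mathbb Z_3,$$

with $\xi_1(0)=\epsilon_0<1/3$ and $\xi_{-1}(0)=\xi_0(0)=(1-\epsilon_0)/2$. The sum and the product of the coordinates are conserved, and the orbit is periodic (see [11]).

We have $\frac{\mathrm d}{\mathrm dt}\log(\xi_0/\xi_{-1})=\gamma'(1-3\xi_1)$. So $\xi_0$ becomes the largest coordinate and can lose this position only to $\xi_1$. Write $mT$ for the first time at which $\xi_1=\xi_0$. The two conserved quantities force the state at that time to be the cyclic shift of $\xi(0)$. Hence $\xi_j(t+mT)=\xi_{j-1}(t)$. Also $T\to\infty$ as $\epsilon_0\to0$, because $\dot\xi_1\le\gamma'\xi_1$.

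In Steps 1–3, $o(\cdot)$ refers to letting first $n\to\infty$ and then $\epsilon_0\to0$. We set $\rho=\exp(-\varsigma\lim_nT)=\mathrm e^{-\varsigma T+o(T)}$.

On $[0,mT]$ we have $\xi_0\ge1/3$, and therefore $\xi_1\xi_{-1}\le3\epsilon_0/4$. Integrating the identity $\dot\xi_1-\dot\xi_{-1}=\gamma'[\xi_0(1-\xi_0)-2\xi_1\xi_{-1}]$ gives

$$\int_0^{mT}(1-\xi_0)\,\mathrm dt\le3/\gamma'+5\epsilon_0mT=o(T). \tag{9}$$

Let the digits be independent, digit $i$ having law $\xi(t-iT)$. This product law solves the first equation of (8) and has period $3mT$. We take its value at $t=0$ as the initial law of the phase. It does not depend on $n$, since $\gamma'$ only rescales time.

On the epoch $I_r=[rT,(r+1)T]$, a most likely phase is $c^r$, given by $c^r(i)=\lfloor(r-i)/m\rfloor\bmod3$. The phases $c^0,\dots,c^{3m-1}$ are distinct. A union bound over the digits and (9) yield

$$\int_{I_r}(1-x_{c^r})\,\mathrm dt=o(T),\qquad \int_s^{s+3mT}x_c\,\mathrm dt\le T+o(T)\quad\text{for all }c,s. \tag{10}$$

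Moreover $c^{r+1}=c^r+e_i$ for some $i$, and the new value of that digit has probability at least $1/3$ at the end of $I_r$. By (7), during the last unit of time of $I_r$,

$$P_{c^rc^{r+1}}\ge\gamma'\mathrm e^{-\gamma'}/3 . \tag{11}$$

*Step 2: the amplitudes stay near 1.* Since $f(0)=x(0)$, equation (8) keeps $f$ real and nonnegative, and $f_c\le x_c$ by definition. Put $\Delta_c=x_c-f_c$. Note that $\dot x_c+x_c=G(x_c)+\sum_{c'}P_{c'c}x_{c'}\le1$. Using this and the convexity of $G$, we get

$$\dot\Delta_c\le\big(\kappa^2G'(x_c)-1\big)\Delta_c+5\rho^2,\qquad\Delta_c(0)=0 .$$

Since $G'(x)\le q_1+(\nu-q_1)x$, the coefficient is at most $(a+b)x_c-b$, which in turn is at most $ax_c$. By (10) and the choice of $m$, its integral is at most $-T$ over a full period, and at most $aT+o(T)$ over any shorter interval. Therefore

$$\sup_t\Delta_c(t)\le\rho^2\mathrm e^{aT+o(T)}=o(1). \tag{12}$$

*Step 3: growth.* For $p=1,2$ define matrices

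$$B_p(t)_{cc'}=\big(\sigma\kappa^pG'(f_c)-1\big)1\{c=c'\}+\sigma\rho^pP_{c'c},$$

with propagators $U_p$. In the linearization of (8), the $\operatorname{Im}f$ block decouples and has matrix $B_1$. Let $g(t)=U_1(t,0)\mathbf 1$, a positive vector.

By (10) and (12), the integral of $\sigma\kappa G'(f_{c^r})-1$ over $I_r$ is $(\kappa\nu-1)T-o(T)$. Combining this with (11),

$$g_{c^{r+1}}((r+1)T)\ge\rho\,\mathrm e^{(\kappa\nu-1)T-o(T)}g_{c^r}(rT)\ge\mathrm e^{\lambda T}g_{c^r}(rT), \tag{13}$$

uniformly in $r$. Fix $\epsilon_0$ so small that (13) holds for all large $n$ and $\rho<1/2$. The rule is now fixed, and constants may depend on it.

*Step 4: bounds on the propagator.* The conserved product bounds every $\xi_j$, and hence every $x_c$, away from zero. By (7), the entries of $B_1$ leading from $c$ to $c+e_i$ are bounded below. These moves connect all phases, so all entries of $U_1(t+1,t)$ lie in $[1/C,C]$.

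Put $\Lambda=3^{-m}\|g\|$. Then $\Lambda/C\le g_c\le C\Lambda$ for every $c$, and $|\dot\Lambda|\le C\Lambda$. Thus (13) gives (a). Positivity of $U_1$ gives (c), and also (b) for the $\operatorname{Im}f$ block.

The $x$ block is autonomous, and its matrix has norm at most $4\gamma'm\le\lambda/2$. The $\operatorname{Re}f$ block has matrix $B_2$ and receives a bounded linear input from the $x$ block. Entrywise we have $0\le B_2+I\le B_1+I$, so $0\le U_2\le U_1$. By (a), the input from the $x$ block contributes at most

$$C\int_s^t\frac{\Lambda(t)}{\Lambda(u)}\,\mathrm e^{\lambda(u-s)/2}\,\mathrm du\le C\,\frac{\Lambda(t)}{\Lambda(s)} .$$

This proves (b). ∎

## 6 Conclusions

Under the degree conditions of Corollary 1, the horizon $o(\log n)$ of [1] extends to $(1-\epsilon)\log N/(\mu-1)$ for all rules, and the constant cannot be improved. The number of states in our example depends on $\epsilon$. We have not determined the horizon for a prescribed number of states, for polynomially large out-degrees, or for models with several classes.

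## Appendix A. Resampling one node

### A.1 Counting paths

Fix weights $\ell_k\ge0$ and put $\bar\ell=\sum_kq_kk\ell_k$. A walk of length $j$ from an out-stub $s$ is a sequence of edges $u_0\to\dots\to u_j$, where $u_0$ is the head of $s$. Its weight is $\prod_{i<j}\ell_{k_{u_i}}$. It is a *path* if its nodes are distinct. It is a *lasso* if $u_0,\dots,u_{j-1}$ are distinct, none of them owns $s$, and $u_j$ is one of them.

**Lemma 2.** The expected total weight of the paths of length $j$ from $s$ to a node $u$ is at most $\mathrm e\,\pi_u\bar\ell^{\,j}$. If $k\ell_k\le J$ for all $k$, the expected total weight of the lassos of length $j$ from $s$ is at most $\mathrm e^2Jj\bar\ell^{\,j-1}/N$.

*Proof.* Write $(l)_r$ for the falling factorial. Give each in-stub of a node $v$ the value $k_v\ell_{k_v}$. These values sum to $l\bar\ell$. Remove any $b$ in-stubs. By Maclaurin's inequality, the sum over ordered $r$-tuples of distinct remaining in-stubs of the product of their values is at most

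$$(l-b)_r\Big(\frac{l\bar\ell}{l-b}\Big)^r\le\mathrm e^b(l-b)_r\,\bar\ell^{\,r}.$$

A path or lasso of length $j$ prescribes $j+1$ distinct pairs of stubs, so it is present with probability $1/(l)_{j+1}$ or $0$. For paths, choose the last in-stub in $d_u$ ways and take $b=1$, $r=j$. For lassos, choose the position of the repeated node in $j$ ways. The choice of that node, of its two in-stubs and of its weighted out-stub contributes at most $J\sum_ud_u(d_u-1)\le Jl(l-1)/N$. Then take $b=2$, $r=j-1$. ∎

Let $F_j(t)$ be the probability that a sum of $j$ independent unit exponentials is at most $t$. For $r>1$,

$$\sum_{j\ge0}r^jF_j(t)=1+r\int_0^t\mathrm e^{(r-1)s}\,\mathrm ds\le\frac r{r-1}\,\mathrm e^{(r-1)t}. \tag{14}$$

### A.2 Definition of the coupling

Here the rule may depend on the node and on time, and we write $\varphi_{v,s}$ in place of $\varphi_{k_v}$. Define

$$\Gamma_v(t)=\mathrm e^{-t}\zeta_0+\int_0^t\mathrm e^{-(t-s)}\varphi_{v,s}(\hat\zeta(s))\,\mathrm ds,\qquad\tilde\zeta=\sum_v\pi_v\Gamma_v,\qquad\tilde y=\frac1n\sum_v\Gamma_v .$$

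Fix a node $v$ with out-stubs $s_1,\dots,s_k$. Independently of $M$, draw i.i.d. uniform out-stubs $s^*=(s_1^*,\dots,s_k^*)$, with owners $o_1,\dots,o_k$. Composing with transpositions, set

$$M'=M\circ(s_1\,s_1^*)\cdots(s_k\,s_k^*),\qquad S=\{v,o_1,\dots,o_k\}.$$

Then $M'$ is uniform and independent of $s^*$. Nodes outside $S$ have the same out-edges under $M$ and $M'$.

Run the process $Z$ on $M$ and a process $Z'$ on $M'$. Each node other than $v$ has the same initial state and activation times in both. In $Z'$, node $v$ receives fresh ones.

Add a *probe* $Z_*$, which no node reads. It has the initial state, the activation times and the rule that $v$ has in $Z$. It reads $Z'$ at the $M'$-heads of $s_1^*,\dots,s_k^*$. Simultaneous updates are coupled optimally for a given metric on $\mathcal X$, so equal inputs give equal outputs.

Let $\mathcal S$ consist of $M$, the activation times and $Z$, and define $\mathcal S'$ likewise. Given $M$ and $s^*$, each of $Z$ and $(Z',Z_*)$ is a Markov process with its prescribed rates. This gives the following facts.

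- (C1) $\mathcal S$ and $\mathcal S'$ have the same law, and each is independent of $s^*$. Moreover $\mathbb P(o_i=u)=k_u/l$.
- (C2) Given $\mathcal S'$, the probe reads $k$ i.i.d. nodes of law $\pi$. Hence $Z_*(t)$ has conditional law $\Gamma_v'(t)$.
- (C3) For each $i$, we have $M'(s_i^*)=M(s_i)$ except with probability at most $3k/l$. Indeed, this holds unless another of the transpositions involves $s_i$ or $s_i^*$.

### A.3 Arbitrary rules

**Lemma 3.** Suppose that all nodes use the same rule. Let $\omega$ be a probability vector supported on $\mathcal V_k$, and let $\Gamma$ be the common value of $\Gamma_v$ on $\mathcal V_k$. Then, with $C$ independent of $k$, $\omega$, the rule and the initial law,

$$\mathbb EH^2\Big(\sum_v\omega_v\mathbf 1_{Z_v(t)},\Gamma(t)\Big)\le C|\mathcal X|\sum_v\omega_v\Big[\omega_v+k\,\mathrm e^{(\mu-1)t}\Big(\pi_v+\frac kl\Big)\Big].$$

*Proof.* Put $K=\mathrm e^{(\mu-1)t}$. Let $\mathcal I(u)$ be the set of nodes $u_0$ having a path $u_0\to\dots\to u_j=u$, with $j\ge0$, such that $u_0,\dots,u_{j-1}$ are activated at some times $t\ge t_0>\dots>t_{j-1}$. For a given path this has probability $F_j(t)$. Lemma 2 with $\ell_k\equiv1$ and (14) give, for every out-stub $s$,

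$$\mathbb P(\text{the head of }s\text{ lies in }\mathcal I(u))\le CK\pi_u . \tag{15}$$

Hence $\mathbb P(u'\in\mathcal I(u))\le CKk_{u'}\pi_u$ for $u'\ne u$. The measure $\omega^+=\omega+k\pi$ satisfies $\sum_u\omega^+_uk_u=k(1+\mu)$. Using (C1), we get

$$\mathbb E\,\omega^+(\mathcal I(u))\le\omega_u+CKk\pi_u,\qquad\mathbb E\,\omega^+(\mathcal I(o_i))\le CKk/l . \tag{16}$$

Use the coupling at $v\in\mathcal V_k$, with the discrete metric. Let $\mathcal D$ be the set of nodes at which $Z$ and $Z'$ differ at some time up to $t$. The first disagreement at a node outside $S$ requires an earlier disagreement at an out-neighbor. Tracing back until $S$ is reached uses only edges and activation times common to both systems. Therefore

$$\mathcal D\subseteq\mathcal I'(v)\cup\bigcup_i\mathcal I(o_i). \tag{17}$$

Suppose that none of the exceptions in (C3) occurs. Then $Z_v(t)\ne Z_*(t)$ requires that the $M'$-head of some $s_i^*$ lie in $\mathcal I'(v)$, or that the $M$-head of some $s_i$ lie in some $\mathcal I(o_j)$. By (C1), (C3) and (15),

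$$\mathbb P(Z_v(t)\ne Z_*(t))\le CKk(\pi_v+k/l). \tag{18}$$

Fix $x\in\mathcal X$, and let $a,b$ be the $x$-coordinates of the two laws in the statement. Put $R=(a-b)/(a+b)\in[-1,1]$, with $0/0=0$. Then $(\sqrt a-\sqrt b)^2\le(a-b)R$. By (C1) and (C2),

$$\mathbb E[(a-b)R]=\sum_v\omega_v\,\mathbb E\big[1\{Z_v(t)=x\}R-1\{Z_*(t)=x\}R'\big], \tag{19}$$

where each term uses the coupling at its own $v$.

The identity $R-R'=2(ab'-a'b)/((a+b)(a'+b'))$ gives

$$|R-R'|\le\frac{2(|a-a'|+|b-b'|)}{\max(a+b,\,a'+b')}\le\frac{2\,\omega^+(\mathcal D)}{\max(a,b')},$$

since $|a-a'|\le\omega(\mathcal D)$ and $|b-b'|\le k\pi(\mathcal D)$. We use this on the event $Z_v(t)=Z_*(t)=x$, on which $a,b'>0$ almost surely if $\omega_v>0$. By (17), the expectation in the $v$-th term of (19) is at most

$$\mathbb P(Z_v(t)\ne Z_*(t))+2\,\mathbb E\Big[\frac{1\{Z_*(t)=x\}}{b'}\,\omega^+(\mathcal I'(v))\Big]+2\,\mathbb E\Big[\frac{1\{Z_v(t)=x\}}{a}\sum_i\omega^+(\mathcal I(o_i))\Big].$$

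By (C2), the middle term is at most $2\,\mathbb E\,\omega^+(\mathcal I(v))$. In the last term, the conditional mean of $\sum_i\omega^+(\mathcal I(o_i))$ given $\mathcal S$ does not depend on $v$, and $\sum_v\omega_v1\{Z_v(t)=x\}/a\le1$. So the $\omega$-average of the last term is at most $2k\,\mathbb E\,\omega^+(\mathcal I(o_1))$. Insert (16) and (18), and sum over $x$. ∎

### A.4 Rules of reduced sensitivity

**Lemma 4.** Suppose that the rules of all nodes, at all times, satisfy (5) for a fixed metric $\varrho$ on a fixed set $\mathcal X$, with $k\ell_k\le J$. Let $\beta>0$ satisfy $\limsup_n\bar\ell<1+\beta$. Then

$$\mathbb E\|\hat\zeta(t)-\tilde\zeta(t)\|^2+\mathbb E\|z(t)-\tilde y(t)\|^2\le C\,\mathrm e^{\beta t}/N,$$

with the same $C$ for all such rules.

*Proof.* Use the coupling at $v$ for the metric $\varrho$, and put $D_u(t)=\mathbb E[\varrho(Z_u(t),Z_u'(t))\mid M,s^*]$. For $u\notin S$, (5) gives

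$$D_u(t)\le\ell_{k_u}\int_0^t\mathrm e^{-(t-\tau)}\sum_{u\to u'}D_{u'}(\tau)\,\mathrm d\tau . \tag{20}$$

Let $s$ be an out-stub of any node $u$. Iterate (20) starting from the head of $s$. Stop a walk when it enters $S\cup\{u\}$ or repeats a node, and bound $D$ there by the diameter of $\mathcal X$. Each stopped walk is a path to $S\cup\{u\}$ or a lasso. One of length $j$ contributes at most $CF_j(t)$ times its weight. Since $\bar\ell^{\,j}+j\bar\ell^{\,j-1}\le C(1+\beta)^j$, Lemma 2 and (14) give

$$\mathbb E[D_{\mathrm{head}(s)}(t)\mid s^*]\le C\mathrm e^{\beta t}\big(\pi(S)+\pi_u+1/N\big). \tag{21}$$

By (20), the same bound holds for $\mathbb E[D_u(t)\mid s^*]$ when $u\notin S$.

Let $\omega$ be either $\pi$ or the uniform law on $[n]$, and put $b_v=\omega_v+\pi_v+k_v/l+1/N$. In both cases

$$\sum_u\omega_u\pi_u\le1/N,\qquad\sum_u\omega_uk_u\le C,\qquad\sum_v\omega_vb_v\le C/N .$$

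Also $\mathbb E[\omega(S)+\pi(S)]\le Cb_v$ by (C1). Hence, for $\tau\le t$,

$$\sum_u(\omega_u+\pi_u)\,\mathbb P(Z_u(\tau)\ne Z_u'(\tau))\le C\mathrm e^{\beta t}b_v . \tag{22}$$

The pair $(Z_v,Z_*)$ obeys the analogue of (20). Apply (C3) and (21) to each of its $k_v$ inputs. Since $k_v\ell_{k_v}\le J$, this gives $\mathbb P(Z_v(t)\ne Z_*(t))\le C\mathrm e^{\beta t}b_v$.

Let $R\in[-1,1]$ be one coordinate of $\sum_v\omega_v(\mathbf 1_{Z_v(t)}-\Gamma_v(t))$. By (5), the maps $\varphi_{u,\tau}$ are uniformly Lipschitz. So (22) implies $\mathbb E|R-R'|\le C\mathrm e^{\beta t}b_v$. Arguing as in (19),

$$\mathbb ER^2\le\sum_v\omega_v\big[\mathbb P(Z_v(t)\ne Z_*(t))+\mathbb E|R-R'|\big]\le C\mathrm e^{\beta t}/N .\qquad∎$$

## Appendix B. Approximation: proof of Theorem 1

Apply Lemma 3 with $\omega=\pi/q_k$ on $\mathcal V_k$, and average with weights $q_k$. Apply it again with $\omega$ uniform on $\mathcal V_k$, and average with weights $p_k$. There are at most $k_{\max}$ classes, and $N\le n\le l$. By the convexity of $H^2$,

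$$\mathbb EH^2(\hat\zeta(t),\tilde\zeta(t))+\mathbb EH^2(z(t),\tilde y(t))\le b\,\mathrm e^{(\mu-1)t},\qquad b=C|\mathcal X|/N_* . \tag{23}$$

Let $u(t)=\mathbb EH^2(\hat\zeta(t),\zeta(t))$. Write (1) in integral form and use convexity and (2). This gives

$$\mathbb EH^2(\tilde\zeta(t),\zeta(t))\le\mu\int_0^t\mathrm e^{-(t-s)}u(s)\,\mathrm ds . \tag{24}$$

The same bound holds for $\mathbb EH^2(\tilde y(t),y(t))$, with $l/n$ in place of $\mu$.

Fix $t_0$ and put $\tau=1/(1+t_0)$. The triangle inequality for $H$, with (23) and (24), yields

$$\mathrm e^tu(t)\le(1+\tau)\mu\int_0^t\mathrm e^su(s)\,\mathrm ds+(1+1/\tau)\,b\,\mathrm e^{\mu t}.$$

By Gronwall's inequality,

$$u(t_0)\le(1+1/\tau)\,b\,\mathrm e^{(\mu-1)t_0}\big(1+2\mu t_0\mathrm e^{\tau\mu t_0}\big)\le C(1+t_0)^2\,b\,\mathrm e^{(\mu-1)t_0}.$$

The bounds on $H(z,\tilde y)$ and $H(\tilde y,y)$ now give the first assertion.

For the second, use a time grid of fixed mesh $s>0$. It has $O(\log N_*)$ points, and the mean squared error at each is $O(N_*^{-\epsilon}\log^2N_*)$. With probability tending to one, each grid interval contains at most $2sn$ activations. Then $z$ moves by at most $4s$ in each interval, and $y$ by at most $2s$. Take a union bound over the grid, and let $s\to0$ after $n\to\infty$. ∎

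## Appendix C. Breakdown: proof of Theorem 2

Take the amplifier and the initial law of Proposition 1. Let $\delta>0$ be a small constant. The constants $C$ below do not depend on $\delta$.

**Tilting the coins.** Put

$$\theta_v=\delta^{-2}\sqrt N\,\pi_v,\qquad\theta=\sum_v\pi_v\theta_v=\delta^{-2}N^{-1/2}.$$

By (3), all $\theta_v<1$ for large $n$. Let $\mathbb Q$ be the law under which the coins $B$ drawn by node $v$ during $[0,1]$ have mean $\theta_v$. Its density is the product of the factors $1+\theta_vB$ over these coins. Each node draws a Poisson number of them, with mean one. So the second moment of the density under $\mathbb P$ is $\exp(\sum_v\theta_v^2)=\exp(\delta^{-4})$. By Cauchy–Schwarz, every event $E$ satisfies

$$\mathbb P(E)\ge\exp(-\delta^{-4})\,\mathbb Q(E)^2 . \tag{25}$$

By Lemma 1 and (6), Lemma 4 applies under $\mathbb Q$. Since $\beta<2\lambda$, the variable

$$\mathcal R=\int_0^\infty\mathrm e^{-\lambda t}\|\hat\zeta(t)-\tilde\zeta(t)\|\,\mathrm dt$$

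has mean at most $CN^{-1/2}=C\delta^2\theta$. Thus $\mathbb Q(\mathcal R\le\delta\theta)\ge1-C\delta$.

Let $t_n$ be the first time at which $\theta\Lambda(t)=\delta$. It is deterministic. By Proposition 1(a), $t_n\to\infty$ and $\mathrm e^{\lambda t_n}\le C\sqrt N$. So (6) gives

$$t_n\le(1+\epsilon)t^\star,\qquad\mathrm e^{\beta t_n}/N\to0 . \tag{26}$$

**Following the instability.** Let $\chi_k(x)$ be the law of the new phase of a node of out-degree $k$ whose input phases are i.i.d. with law $x$. It is Lipschitz in $x$, uniformly in $k$, and $\chi_k(x)\ge(1-\gamma)x$.

During $[0,1]$, the tilt adds $\eta\sum_v\pi_v\theta_v\chi_{k_v}(x)$ to the equation for $\operatorname{Im}f$. Write $\theta\,b(t)$ for this term evaluated along $Y^0$. The entries of $b(t)$ lie in $[1/C,C]$ for $t\le1$, and they vanish afterwards.

Put $\mathcal E=\Pi\tilde\zeta-Y^0$, and let $\mathcal A(t)$ be the Jacobian of (8) along $Y^0$. We have $\dot{\tilde\zeta}=\sum_v\pi_v\varphi_{v,t}(\hat\zeta)-\tilde\zeta$. The polynomials in (8) have bounded degree and bounded coefficients, so

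$$\dot{\mathcal E}=\mathcal A(t)\mathcal E+\theta\,b(t)+O\big(\|\mathcal E\|^2+\theta^21\{t\le1\}+\|\hat\zeta-\tilde\zeta\|\big),\qquad\mathcal E(0)=0 .$$

Let $L(t)=\int_0^tU_1(t,s)b(s)\,\mathrm ds$, a nonnegative vector in the $\operatorname{Im}f$ subspace. By Proposition 1, $\|L\|\le C_0\Lambda$ for some constant $C_0$, and all entries of $L(t)$ are at least $\Lambda(t)/C$ for $t\ge1$. Duhamel's formula gives

$$\|\mathcal E(t)-\theta L(t)\|\le C\Lambda(t)\Big[\int_0^t\frac{\|\mathcal E(s)\|^2}{\Lambda(s)}\,\mathrm ds+\theta^2+\mathcal R\Big].$$

Work on the event $\mathcal R\le\delta\theta$, and let $t\le t_n$. If $\|\mathcal E\|\le2C_0\theta\Lambda$ on $[0,t]$, then by (a) the integral is at most $C\theta^2\Lambda(t)\le C\delta\theta$. Hence

$$\|\mathcal E(t)-\theta L(t)\|\le C\delta\,\theta\Lambda(t). \tag{27}$$

For small $\delta$ this strictly improves the assumed bound. By continuity, (27) holds on all of $[0,t_n]$.

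**Passing to node fractions.** Let $\bar w(t)$ be the average over all nodes of the imaginary part of the amplitude. It is a linear function of $z(t)$ with coefficients in $[-1,1]$. Writing $j=\min(k,J)$, put

$$\Psi(x,f)=\sigma\sum_kp_k\sum_c\big[\kappa\operatorname{Im}(f_c^{\,j})+\rho(1-x_c^{\,j-1})\operatorname{Im}f_c\big].$$

This is the mean imaginary part of the amplitude after an untilted update of a uniformly chosen node. The direct contribution of the tilt is nonnegative. So Lemma 4 and (26) give

$$\bar w(t_n)\ge\int_0^{t_n}\mathrm e^{-(t_n-s)}\Psi\big(Y^0(s)+\mathcal E(s)\big)\,\mathrm ds-r_n,$$

where $r_n\to0$ in $\mathbb Q$-probability.

At $Y^0$, the function $\Psi$ and its derivatives in $x$ and $\operatorname{Re}f$ vanish. Its derivative in $\operatorname{Im}f_c$ is

$$\sigma\sum_kp_k\big[\kappa jf_c^{\,j-1}+\rho(1-x_c^{\,j-1})\big]\ge1/C,$$

because $0\le f_c\le x_c\le1-1/C$. By (27),

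$$\Psi\big(Y^0(s)+\mathcal E(s)\big)\ge\theta\Lambda(s)\big(C^{-1}1\{s\ge1\}-C\delta\big).$$

On $[t_n-1,t_n]$ we have $\theta\Lambda\ge\delta/C$. Fix $\delta$ small enough. Then there is $c_1>0$ with $\mathbb Q(\bar w(t_n)\ge c_1)\ge1/2$ for all large $n$. By (25),

$$\mathbb P(\bar w(t_n)\ge c_1)\ge\tfrac14\exp(-\delta^{-4}). \tag{28}$$

**Symmetry.** The untilted rule commutes with complex conjugation of the amplitudes, and the initial amplitudes are real. So under $\mathbb P$ the law of $\bar w(t_n)$ is symmetric, conditionally on the graph, the initial configuration and all activation times.

Let $\hat w$ be the prediction of $\bar w(t_n)$ obtained from $\hat z$. If $\hat w\le0$, its error is at least $c_1$ on the event $\bar w(t_n)\ge c_1$. If $\hat w>0$, the same holds on the event $\bar w(t_n)\le-c_1$. These two events have the same conditional probability. Since $\|z(t_n)-\hat z\|\ge|\bar w(t_n)-\hat w|$, inequality (28) proves the theorem with $c_0=\min\{c_1,\tfrac14\exp(-\delta^{-4})\}$. ∎
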